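# Near-Optimal Equivariant Generative Conformal Prediction with Far Fewer Samples than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative conformal predictor must decide how many samples to draw at each input and what set to build from them. Zheng and Zhu (2026) optimize the first decision for unions of balls. We treat both when the number of samples, at most $K$, is far below the response dimension $d$. The benchmark contains every sequential procedure whose set moves rigidly with its samples, including oracles that know the data distribution. Volume is measured after a thickening of relative width $\eta\le K/d$. Our score is the distance to the affine hull of the samples plus $\eta$ times the distance to the nearest sample. For every distribution and generator, it matches any benchmark procedure on the same samples, up to $\varepsilon$ in coverage and a factor $(3/\eta)^{2K}/\varepsilon$ in volume. For $\eta=K/d$ and $K=o(d)$, the $d$-th root of this factor tends to one, whereas balls centered at the samples can lose a factor exponential in $d$. We also determine the cost of allocating from the samples alone, for an accurate generator and a large budget $B$ with $K=O(B)$. One stopping rule with miscoverage $\alpha$ matches, up to the same volume factor, every oracle with budget $\beta B$ and miscoverage below $\alpha\beta/\log\frac1{1-\beta}$. This curve is sharp for $\beta<1-\alpha$.

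## 1 Introduction

Under exchangeability, conformal calibration turns any score into a prediction set with finite-sample marginal coverage (Vovk et al., 2005). When the model is a black-box generator, the score has to be computed from samples. Probabilistic conformal prediction (PCP) uses the distance to the nearest sample, which yields a union of balls (Wang et al., 2023). Since samples are expensive, Zheng and Zhu (2026) asked how an average budget should be divided among inputs. Their method, CASA, predicts the value of a sample from the input, and they prove gains over a fixed count when modes are well separated. They leave open both rules that react to the samples already drawn and a theory for general distributions.

The costliest generators often have the largest outputs. A precipitation field on a $96\times192$ grid has $18{,}432$ coordinates, while an ensemble may have $30$ members (Yang et al., 2026). In this regime the choice of balls is itself a major loss. For an isotropic Gaussian response, balls around a bounded number of samples need $\sqrt2$ times the ideal radius, however the samples are allocated. The best allocation for balls therefore says little about what the budget is worth. We ask: *what is the smallest prediction set that a sampling budget can buy, and which procedure attains it?*

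We answer this question for *equivariant* procedures, whose sets are located and oriented by the samples alone. Their shape, scale and sample count may depend on the input in any way. The answer is sharp on the scale of the $d$-th root of volume, after a slight thickening, when there are far fewer samples than dimensions. It leads to an algorithm, CHAS (Conformal Hull with Adaptive Stopping).

The main observation is geometric. If an equivariant set contains a point, it contains the whole sphere obtained by rotating that point about the affine hull of the samples. With $K$ samples, this sphere accounts for all but $K$ of the $d$ dimensions, so its radius essentially fixes the price of covering the point. The optimization over set shapes then collapses to a single score, and what remains is a stopping problem.

Our contributions are as follows. (*i*) For every distribution, generator and sampling rule with at most $K\le d/2$ samples, one explicit score is optimal among equivariant sets, up to a coverage slack $\varepsilon$ and a factor $e^{O(K\log(1/\eta))}/\varepsilon$ in $\eta$-thickened volume. For small $\eta$ and large $K$, no procedure that sees only the samples achieves a smaller order in the exponent. (*ii*) For an accurate generator and a large budget comparable to $K$, we find the trade-off between miscoverage and budget at which a sample-only rule matches all equivariant oracles. It is sharp when the oracle has less than a fraction $1-\alpha$ of the budget. (*iii*) In the first result, equivariance can be dropped if the coordinate frame is hidden, and thickening can be dropped if the response contains Gaussian noise.

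**Related work.** Refinements of PCP adapt its radius (Plassier et al., 2025a,b; Dheur et al., 2025) or its sample count (Zheng and Zhu, 2026). The closest constructions to ours use the linear structure of the samples. CP4Gen fits ellipsoids to clusters of samples, and is shown to improve on PCP for a Gaussian response as the number of samples grows (Yang et al., 2026). With one cluster and a small ridge, its score mainly penalizes distance to the hull. Belhasin et al. (2024) calibrate regions along principal components of diffusion samples. Distance to an affine hull also appears in classification (Vincent and Bengio, 2002), and the factor $\sqrt2$ is familiar in ensemble forecasting (Christiansen, 2018). We know of no earlier optimality result over all equivariant constructions.

Other volume guarantees concern density level sets (Lei et al., 2013; Ohn, 2026) or a fixed family of shapes. Gao et al. (2025) compete with balls and their unions for arbitrary distributions, using on the order of $d^2$ samples. We adopt their $d$-th-root scale, but use fewer than $d$ samples and leave the competing shape free. Averaging over a group is classical (Eaton, 1989), and ranking candidates by the size of their equivalence class is an idea from universal decoding (Merhav, 2013).

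For discrete outputs, sequential sampling is studied by Quach et al. (2024) and Noorani et al. (2025). Our stopping analysis borrows from ski rental. The exponential threshold is due to Karlin et al. (1994), decreasing prices were treated by Chawla et al. (2020), and the clock that sums reciprocal values is that of Ma and Tzamos (2023). The function describing our trade-off also governs ski rental with predictions (Purohit et al., 2018; Wei and Zhang, 2020). What we add is an oracle inequality based on estimated miss rates, and a matching lower bound realized by actual generators.

## 2 Setup and Preliminaries

Let $(X,Y)$ have response $Y\in\mathbb R^d$ and conditional law $P_x$. Given $X=x$, the generator supplies draws $\widehat Y_1,\widehat Y_2,\ldots$ that are i.i.d. from a law $Q_x$ and independent of $Y$. It is *exact* if $Q_x=P_x$. Write $Z_k=(\widehat Y_1,\ldots,\widehat Y_k)$, $|\cdot|$ for Lebesgue measure, and $\omega_j$ for the volume of the unit ball of $\mathbb R^j$. All maps are taken to be measurable.

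Fix a cap $K$. A *sampling rule* is a count $\tau\in\{1,\ldots,K\}$ such that the event $\{\tau=k\}$ is determined by $X$, $Z_k$ and an independent seed $U$. A *procedure* $(\tau,C)$ also returns a set $C=C(X,U,Z_\tau)$. Its *budget* is $\mathbb E\tau$ and its *miscoverage* is $\mathbb P\{Y\notin C\}$. We distinguish two kinds.

- A procedure is *equivariant* if $C(x,u,gz)=gC(x,u,z)$ for every isometry $g$ of $\mathbb R^d$.
- A procedure is *sample-only* if $\tau$ and $C$ are determined by the draws and $U$.

Both kinds may depend on the joint law of the data and, through $U$, on training data. PCP, its radius-adaptive variants, CASA, and CP4Gen with full covariances are equivariant once auxiliary draws are counted. Coordinatewise intervals are not.

Some regularity is needed in measuring size, because an oracle that knows the exact distances between the atoms of $P_x$ can cover $Y$ with a null set. Let $\delta_k(y)=\min_{j\le k}\|y-\widehat Y_j\|$. For a set $C$ built from $Z_k$, define its *size at resolution $\eta$* by

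$$
|C|_\eta=|C^\eta|\ge|C|,\qquad C^\eta=\{y':\|y'-y\|<\eta\,\delta_k(y)\text{ for some }y\in C\}.
$$

**Assumption 1 (Few samples).** $K\le d/2$ and $0<\eta\le K/d$.

This assumption holds throughout, with default $\eta=K/d$. We compare a volume $V$ through its *volume radius* $(V/\omega_d)^{1/d}$. On this scale, thickening hardly affects ordinary sets when $K\ll d$. A union of balls centered at the draws has $|C|_\eta\le K(1+\eta)^d|C|\le Ke^K|C|$. If $C$ is a union of $N$ convex sets, each containing a ball of radius $a$, and $\delta_k\le R$ on $C$, then $|C|_\eta\le N(1+\eta R/a)^d|C|$. In both cases each thickened piece fits inside a dilate of that piece.

For $B\ge1$, our benchmark is

$$
\mathrm{OPT}(\alpha,B)=\inf\bigl\{\mathbb E|C|_\eta:\ (\tau,C)\text{ equivariant},\ \mathbb P\{Y\notin C\}\le\alpha,\ \mathbb E\tau\le B\bigr\}. \tag{1}
$$

This enlarges the allocation problem of Zheng and Zhu (2026) from balls to all equivariant sets, and from counts fixed by the input to all sequential rules.

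Finally, given scores on a calibration set $\mathcal D_n$, let $\widehat q$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest, with $\widehat q=\infty$ if this rank exceeds $n$.

## 3 Methodology

### 3.1 Optimal Stopping Representation

Let $h_k(y)$ be the distance from $y$ to the affine hull of $Z_k$. Define the *hull score* and the *hull set* by

$$
S_k(y)=h_k(y)+\eta\,\delta_k(y),\qquad H_k(\rho)=\{y:S_k(y)\le\rho\}.
$$

Evaluating the score takes one least-squares projection. The hull set is a union of $k$ bounded convex sets, and it grows with $k$. Put

$$
v(\rho)=K\,\omega_{K-1}\,\omega_{d-K+1}\,(2/\eta)^{K-1}\rho^d,\qquad \Lambda=(3/\eta)^{2K}.
$$

If $K\log(1/\eta)=o(d)$, then $\Lambda^{1/d}\to1$ and $v(\rho)$ has volume radius $(1+o(1))\rho$ (Appendix A.1). At the default resolution, this condition is just $K=o(d)$. Lastly, define the value of a pure stopping problem,

$$
\rho^*(\alpha,B)=\inf\bigl\{\rho>0:\ \mathbb P\{S_\tau(Y)>\rho\}\le\alpha\text{ for some sampling rule with }\mathbb E\tau\le B\bigr\}.
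$$

**Theorem 1 (Reduction to the hull score).** *Under Assumption 1, for every data distribution, generator, equivariant procedure $(\tau,C)$ and $\rho>0$, we have $|H_\tau(\rho)|_\eta\le v(\rho)$ and*

$$
\mathbb P\{Y\notin H_\tau(\rho)\}\le\mathbb P\{Y\notin C\}+\frac{\Lambda\,\mathbb E|C|_\eta}{v(\rho)}. \tag{2}
$$

*Consequently, for every $\varepsilon>0$,*

$$
\frac{\varepsilon}{\Lambda}\,v\bigl(\rho^*(\alpha+\varepsilon,B)\bigr)\le\mathrm{OPT}(\alpha,B)\le v\bigl(\rho^*(\alpha,B)\bigr). \tag{3}
$$

All proofs are in Appendix A. Theorem 1 needs no smoothness, no separation of modes, and no relation between the generator and the truth. It shows that one score and one threshold, shared by all inputs, suffice. Adapting the shape or the radius gains at most the factor $\Lambda/\varepsilon$, up to the coverage slack. For $d=18{,}432$, $K=30$, $\eta=K/d$ and $\varepsilon=0.01$, that is less than $2.6\%$ in volume radius.

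The threshold can be found by calibration, so any existing equivariant method can be replaced without changing its sampling cost.

**Corollary 2 (Same samples, any generator).** *Under Assumption 1, let the calibration data be i.i.d., $\gamma\in(0,1)$, and $\varepsilon\ge1/n+\sqrt{\log(1/\gamma)/(2n)}$. Let $(\tau,C)$ be equivariant with miscoverage at most $\alpha-2\varepsilon$. Calibrate the hull score using independent runs of $\tau$. With probability at least $1-\gamma$, every resulting set satisfies $|H_\tau(\widehat q)|_\eta\le(\Lambda/\varepsilon)\,\mathbb E|C|_\eta$.*

### 3.2 Proposed Algorithm

The rule attaining $\rho^*$ may use complete knowledge of every $P_x$. CHAS competes with it without modeling the input at all. It has three steps: (*i*) track how often new draws miss the current hull set; (*ii*) tune the stopping rule on a labeled set $\mathcal D_m$; and (*iii*) calibrate on $\mathcal D_n$.

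**Step 1: Track the miss rate.** Draw in blocks of length $b=\lceil K^{2/3}\rceil$, and fix a trial threshold $\rho$. Let $f_1=1$. For $j\ge2$ with $jb<K$, let $f_j$ be the fraction of block $j$ that falls outside $H_{(j-1)b}(\rho)$. With $\bar f_j=\min_{i\le j}f_i$ and $1/0=\infty$, define for $L>0$

$$
\tau_{\rho,L}=\min\Bigl(\Bigl\{jb<K:\ \sum_{i\le j}1/\bar f_i\ge L\Bigr\}\cup\{K\}\Bigr). \tag{4}
$$

The sum grows quickly once the set covers well, so easy inputs stop early. It always grows by at least one per block, so hopeless inputs are abandoned after about $L$ blocks.

**Step 2: Tuning.** For each $(X_i,Y_i)\in\mathcal D_m$, draw $K$ samples once and replay the rules (4) on them. Write $\widehat{\mathbb E}_m$ for the average over these records. Given a slack $\varepsilon$, let $\widehat\rho$ be the smallest $\rho\ge0$ for which some distribution $\nu$ of $L$ satisfies

$$
\int\widehat{\mathbb E}_m\,\mathbf 1\{S_{\tau_{\rho,L}}(Y)>\rho\}\,\nu(\mathrm dL)\le\alpha-2\varepsilon,\qquad \int\widehat{\mathbb E}_m\,\tau_{\rho,L}\,\nu(\mathrm dL)\le B-K\varepsilon. \tag{5}
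$$

Only $\rho=0$ and at most $2Km$ observed scores need to be tried. For each, (5) is a linear program over at most $Km+1$ values of $L$. The learned rule $\widehat\tau$ draws $L$ from the selected $\nu$ and runs $\tau_{\widehat\rho,L}$. If (5) is never feasible, set $\widehat\tau=1$. As in CASA, offline draws are not charged to $B$.

**Step 3: Calibration.** Run $\widehat\tau$ independently at each input of $\mathcal D_n$, compute the hull scores, and obtain $\widehat q$. At a test input, run $\widehat\tau$ and return $\widehat C=H_{\widehat\tau}(\widehat q)$.

**Theorem 3 (Finite-sample marginal coverage).** *If the calibration pairs and the test pair are exchangeable, and independent of $\mathcal D_m$ and of the generator's training data, then $\mathbb P\{Y_{\rm test}\in\widehat C\}\ge1-\alpha$.*

### 3.3 Theoretical Analysis

The stopping rule observes misses of the generator rather than of the truth. Its efficiency therefore depends on

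$$
\Delta=\mathbb E\,\max_{k\le K}\,\sup_{\rho\ge0}\bigl|P_X(H_k(\rho))-Q_X(H_k(\rho))\bigr|.
$$

This quantity compares only one-dimensional score distributions. It is at most the mean total variation distance between $P_X$ and $Q_X$, and it vanishes for an exact generator. Define

$$
\psi(\beta)=\frac1\beta\log\frac1{1-\beta}>1,\qquad 0<\beta<1.
$$

**Theorem 4 (Efficiency against all equivariant oracles).** *Under Assumption 1, let the labeled data be i.i.d. and $\gamma\in(0,1)$. For a sufficiently large absolute constant $c_0$, run CHAS with*

$$
\varepsilon\ge c_0\max\Bigl\{\frac{\sqrt{\log 2K}}{K^{1/3}},\ \sqrt{\frac{\log(2Km/\gamma)}m},\ \sqrt{\frac{\log(2/\gamma)}n}\Bigr\}. \tag{6}
$$

*With probability at least $1-\gamma$ over tuning and calibration, the following holds for all $\alpha^\circ$, $B^\circ\ge1$ and $\beta\in(0,1)$ with $\mathrm{OPT}(\alpha^\circ,B^\circ)<\infty$. If*

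$$
B^\circ+4K\varepsilon\le\beta B\qquad\text{and}\qquad\psi(\beta)\,(\alpha^\circ+6\varepsilon+2\Delta)\le\alpha, \tag{7}
$$

*then the learned rule has budget at most $B$, and every set it returns satisfies*

$$
|\widehat C|_\eta\le\frac\Lambda\varepsilon\,\mathrm{OPT}(\alpha^\circ,B^\circ).
$$

To read the theorem, fix $\beta$ and $\alpha^\circ<\alpha/\psi(\beta)$, and take the smallest allowed $\varepsilon$. Suppose that $B\to\infty$, $K=O(B)$, $K\log(1/\eta)=o(d)$, $\Delta\to0$, $m/\log K\to\infty$ and $n\to\infty$. Then the volume radius of CHAS is at most $1+o(1)$ times that of $\mathrm{OPT}(\alpha^\circ,\beta B)$, uniformly over distributions. For example, at $90\%$ coverage it matches every oracle that has half its budget and $93\%$ coverage. The algorithm is not told $\beta$, and the required number of labeled examples does not depend on $d$ or on the input space.

The oracle keeps an advantage because it knows in advance which inputs to abandon. The next result shows that $\psi$ measures this advantage exactly.

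**Theorem 5 (The trade-off is sharp).** *Fix $\beta\in(0,1)$, $0<\alpha^\circ<1-\beta$ and $\alpha<\psi(\beta)\alpha^\circ$. For every large enough $B$ there is a cap $K=O(B)$ such that, for each $d\ge2K$, some instance with an exact Gaussian generator has both of the following properties.*

1. *$\mathrm{OPT}(\alpha^\circ,\beta B)=O(\eta^{d-K+1})$ as $\eta\to0$.*
2. *For some $V_0>0$, every sample-only procedure with budget at most $B$ and miscoverage at most $\alpha$ has $\mathbb E|C|\ge V_0$, even if it is neither equivariant nor capped.*

For $d\ge4K$, the ratio of these sizes exceeds every multiple of $\Lambda$ as $\eta\to0$. So $\psi(\beta)$ cannot be lowered in Theorem 4 at any $\beta<1-\alpha$. The exponent of $\Lambda$ also has the right order when $\eta$ is small and $K$ is large.

**Proposition 6 (The volume factor is necessary).** *Under Assumption 1, let $K\ge4$ and $\eta\le1/6$. On some instance with an exact generator, every sample-only procedure with budget at most $K$ and miscoverage at most $1/2$ satisfies*

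$$
\mathbb E|C|\ge(c/\eta)^{K/4}\,\mathrm{OPT}(2e^{-K/8},K),
$$

*where $c>0$ is an absolute constant.*

In particular, when $K$ is proportional to $d$, every sample-only procedure loses a constant factor in volume radius at a small fixed resolution. The restriction to few samples is thus inherent.

Each of the two conventions in (1) can be exchanged for a condition on the data.

**Proposition 7 (Beyond equivariance and thickening).** *Let Assumption 1 hold.*

*(a) Suppose that the draws and the response are all moved by one hidden, independent isometry $G$. Let its linear part be Haar distributed and its translation be independently uniform on the centered ball of radius $D$. Then (2) holds in the moved problem for every procedure, equivariant or not, with the extra term $K\,\mathbb E\min\{1,2d\|\widehat Y_1\|/D\}$. Here $\widehat Y_1$ is the unmoved draw, so this term vanishes as $D\to\infty$.*

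*(b) Suppose that $Y=Y_0+\sigma\xi$, where $\sigma>0$ and $\xi\sim\mathcal N(0,I_d)$ is independent of $X$, $Y_0$, $U$ and the draws. Let $R\ge\sigma$ and $\eta=\sigma K/(Rd)$. Then every equivariant procedure and every $\rho\ge\sigma$ satisfy*

$$
\mathbb P\{Y\notin H_\tau(\rho)\}\le\mathbb P\{Y\notin C\}+\mathbb P\{\|Y-\widehat Y_1\|>R\}+\frac{(5/\eta)^{3K}\,\mathbb E|C|}{v(\rho)}.
$$

Part (b) compares with ordinary Lebesgue volume. Its condition $\rho\ge\sigma$ is harmless, since the noise alone keeps $Y$ at distance of order $\sigma\sqrt d$ from the hull.

## 4 Examples

**Gaussian responses.** Let $P_x=Q_x=\mathcal N(\mu(x),I_d)$, fix integers $2\le B\le K$, and let $d\to\infty$ with $\eta=K/d$. Then $\delta_K(Y)=(1+o_P(1))\sqrt{2d}$. Hence any union of balls centered at the draws with coverage $1-\alpha$ has volume radius at least $(1-o(1))\sqrt{2d}$, whatever its radii and allocation.

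The hull of $B$ draws contains their mean, so $S_B(Y)\le(1+o_P(1))\sqrt{(1+1/B)d}$. By (3), PCP and CASA exceed the optimal volume by a factor of at least

$$
\Bigl(\frac{2B}{B+1}-o(1)\Bigr)^{d/2}.
$$

**Modes without separation.** When each conditional law has a bounded number of modes, the worst-case value of the stopping problem can be found up to constants in its excess radius.

**Proposition 8 (Square-root allocation).** *Let the generator be exact, and let $P_x$ be supported on $J(x)$ balls of radius $r$, which may overlap. Put $s=(\mathbb E\sqrt{J(X)})^2$. Suppose that $s\le\alpha B$ and that $B\sqrt{J(x)/s}\le K$ for all $x$. Then the counts $\lfloor B\sqrt{J(x)/s}\rfloor$ give*

$$
\rho^*(\alpha,B)\le r\Bigl(1+\frac{2s}{\alpha B}+2\eta\Bigr).
$$

*If also $d>2K$ and $5\alpha\sqrt{J(x)/s}\le2$ for all $x$, then some such family with the same $J$ has $\rho^*(\alpha,B)\ge r\sqrt{1+s/(5\alpha B)}$.*

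## 5 Conclusion

With far fewer samples than dimensions, the design of an equivariant generative conformal set reduces, on the scale of volume radius, to one score and a stopping rule. For accurate generators and large budgets, the stopping rule can be run from the samples alone at a sharply determined cost.

Several limitations remain. First, $\Lambda$ is large in absolute terms, so the results say little in low dimensions. Second, the hull set is long in the directions spanned by the samples, which volume barely penalizes but some applications will. Third, the Euclidean metric is fixed in advance, and methods that exploit particular coordinates can do better. Fourth, Theorem 4 needs an accurate generator and has slowly decaying error terms, so for small budgets the relevant guarantee is Corollary 2. Finally, coverage is marginal, and we report no numerical experiments.

## A Proofs and Theoretical Results

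### A.1 Geometry

The unit ball of $\mathbb R^d$ lies in the product of the unit balls of $\mathbb R^p$ and $\mathbb R^{d-p}$. It contains the product of balls of radii $\sqrt{p/d}$ and $\sqrt{1-p/d}$. Since $(1-p/d)^{d-p}\ge e^{-p}$,

$$
\omega_d\le\omega_p\,\omega_{d-p}\le(ed/p)^{p/2}\,\omega_d. \tag{8}
$$

By log-convexity of the gamma function, $p\mapsto\omega_p\omega_{d-p}$ is log-concave. Being symmetric, it is nondecreasing for $p\le d/2$. With $\Omega=\omega_{K-1}\omega_{d-K+1}$, this gives

$$
\omega_p\,\omega_{d-p}\le\Omega\le\omega_K\,\omega_{d-K}\le(e/\eta)^{K/2}\omega_d\qquad(p\le K-1). \tag{9}
$$

Thus $v(\rho)$ has volume radius $\rho\exp\{O(K\log(1/\eta)/d)\}$.

Fix at most $K$ draws and drop the subscript from $h$, $\delta$, $S$ and $H$. Let $\mathcal G$ be the compact group of isometries fixing every draw, and let $O(y)=\{gy:g\in\mathcal G\}$. Both $h$ and $\delta$ are constant on each orbit.

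**Lemma 9.** *Under Assumption 1:*

- *(a) $|H(\rho)|_\eta\le v(\rho)$ for all $\rho\ge0$.*
- *(b) $|O(y)|_\eta\ge v(S(y))/\Lambda$ for all $y$.*
- *(c) If $g$ is Haar distributed on $\mathcal G$, then $\mathbb P\{gy\in C\}\,|O(y)|_\eta\le|C|_\eta$ for every $y$ and every measurable $C$.*

*Proof.* (a) If $y\in H(\rho)$ and $\|y'-y\|<\eta\delta(y)$, then $h(y')\le h(y)+\eta\delta(y)\le\rho$ and $\delta(y')\le(1+\eta)\delta(y)\le2\rho/\eta$. Let $p\le K-1$ be the dimension of the hull. Then $H(\rho)^\eta$ lies in at most $K$ cylinders, each of radius $2\rho/\eta$ along the hull and radius $\rho$ across it. Each has volume $\omega_p\omega_{d-p}(2/\eta)^p\rho^d$, and (9) gives the claim.

(b) Put $h=h(y)$, $a=\eta\delta(y)$ and $s=h+a=S(y)$. We may assume $a>0$, since otherwise $s=0$. Extend the hull to a flat $F$ of dimension $K-1$, using directions orthogonal to the residual of $y$, so that $y$ is still at distance $h$ from $F$. Use coordinates $(u,w)$ along and across $F$, and let $u_y$ be the first coordinate of $y$.

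Isometries fixing $F$ pointwise belong to $\mathcal G$. Hence $O(y)$ contains $\{(u_y,w):\|w\|=h\}$, and

$$
O(y)^\eta\supseteq\bigl\{(u,w):\ h\le\|w\|<s,\ \ \|u-u_y\|<s-\|w\|\bigr\}.
$$

Since $h\le\delta(y)$, we have $s\le2\delta(y)$ and therefore $(1-\eta/2)s\ge s-a=h$. Integrating over $t=\|w\|$ gives

$$
|O(y)|_\eta\ge\Omega\,(d-K+1)\int_{(1-\eta/2)s}^{s}(s-t)^{K-1}t^{d-K}\,\mathrm dt
\ge\Omega\,\frac{d-K+1}{K}\Bigl(\frac\eta2\Bigr)^K\Bigl(1-\frac\eta2\Bigr)^{d-K}s^d.
$$

Now $d-K+1\ge K$ and $(1-\eta/2)^{d-K}\ge(1-K/d)^{(d-K)/2}\ge e^{-K/2}$. Using $\eta\le1/2$,

$$
\frac{v(s)}{|O(y)|_\eta}\le K\Bigl(\frac2\eta\Bigr)^{2K-1}e^{K/2}\le\frac K4\Bigl(\frac{4\sqrt e}{\eta^2}\Bigr)^K\le\Bigl(\frac3\eta\Bigr)^{2K}.
$$

(c) Let $y'\in O(y)^\eta$, so that $\|y'-g_0y\|<\eta\delta(y)$ for some $g_0\in\mathcal G$. Then $gg_0y\in C$ implies $gy'\in C^\eta$. By invariance of Haar measure, $\mathbb P\{gy\in C\}\le\mathbb P\{gy'\in C^\eta\}$. Integrate over $y'\in O(y)^\eta$. The right side integrates to at most $|C^\eta|$, because isometries preserve volume. ∎

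**Proof of Theorem 1.** The size bound is Lemma 9(a). Equivariance gives $gC=C$ for all $g\in\mathcal G$, so $Y\in C$ implies $O(Y)\subseteq C$. If also $S_\tau(Y)>\rho$, Lemma 9(b) gives $|C|_\eta\ge v(\rho)/\Lambda$. Markov's inequality proves (2). In particular, when $\mathbb E|C|_\eta<\infty$,

$$
\mathbb P\{S_\tau(Y)>\rho^\circ\}\le\mathbb P\{Y\notin C\}+\varepsilon\qquad\text{for}\quad v(\rho^\circ)=\frac\Lambda\varepsilon\,\mathbb E|C|_\eta. \tag{10}
$$

If the expected size is zero, this follows by letting $\rho\downarrow0$ in (2). For a procedure feasible in (1), it gives $\rho^*(\alpha+\varepsilon,B)\le\rho^\circ$, which is the lower bound in (3). The upper bound holds because hull sets are equivariant. ∎

### A.2 Coverage and Stopping

**Proof of Theorem 3.** Condition on the generator and on Step 2. Attach to each calibration or test pair its own draws and its own value of $L$. The augmented records are exchangeable, and the same map turns each into a score. The usual rank argument gives $\mathbb P\{S_{\rm test}\le\widehat q\}\ge1-\alpha$. ∎

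**Proof of Corollary 2.** Suppose that i.i.d. scores satisfy $\mathbb P\{S>\rho\}\le\alpha-\varepsilon$, with $\varepsilon$ as in the corollary. By Hoeffding's inequality, with probability at least $1-\gamma$, at least $n(1-\alpha)+1$ of them are at most $\rho$. On this event $\widehat q\le\rho$. Apply this to $\rho^\circ$ from (10), and use Lemma 9(a). ∎

The next lemma adapts the ski-rental argument credited in Section 1 to estimated miss rates.

**Lemma 10.** *Fix $\rho\ge0$, $\beta\in(0,1)$ and a sampling rule $\tau^\circ$. Let $M_k=1-Q_X(H_k(\rho))$ and $\varepsilon_0=\sqrt{\log(2K)/(2b)}$. There is a distribution $\nu$ such that $\tau=\tau_{\rho,L}$, with an independent $L\sim\nu$, satisfies*

$$
\mathbb EM_\tau\le x_0:=\psi(\beta)(\mathbb EM_{\tau^\circ}+\varepsilon_0)+\varepsilon_0,\qquad\mathbb E\tau\le y_0:=b+\frac{\mathbb E\tau^\circ+b}\beta.
$$

*Proof.* *Estimation.* Let $\mu_0=1$ and $\mu_j=M_{\min(jb,K)}$, a nonincreasing sequence. For the analysis only, set $f_j=\mu_{j-1}$ whenever $jb\ge K$. Let $W=\max_j|f_j-\mu_{j-1}|$.

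For $2\le j<K/b$, given $X$ and the earlier blocks, $bf_j$ is $\mathrm{Bin}(b,\mu_{j-1})$. Hoeffding's lemma gives $\mathbb Ee^{\pm t(f_j-\mu_{j-1})}\le e^{t^2/(8b)}$. The maximal inequality for at most $2K$ such variables gives $\mathbb EW\le\varepsilon_0$. By monotonicity of $\mu_j$, we also have $|\bar f_j-\mu_{j-1}|\le W$ for all $j$.

*A change of clock.* Fix $\lambda>0$. Put $u_0=0$ and $u_j=\lambda b\sum_{i\le j}1/\bar f_i$, which tends to infinity. For $\theta>0$, let $j(\theta)=\min\{j:u_j\ge\theta\}$ and $A(\theta)=\bar f_{j(\theta)}$. The function $A$ is nonincreasing. Its integral over $(u_{j-1},u_j]$ is $\lambda b$ if $\bar f_j>0$, and zero otherwise. The rule with $L=\theta/(\lambda b)$ stops at $\tau=\min(j(\theta)b,K)$. Hence

$$
M_\tau+\lambda\tau\le W+\lambda b+A(\theta)+\int_0^\theta A(u)\,\mathrm du.
$$

Let $\Theta=\log\frac1{1-\beta}$, and draw $\theta$ independently with density $\varphi(u)=\frac{1-\beta}\beta e^u$ on $(0,\Theta]$. On this interval $\varphi(u)+\mathbb P\{\theta>u\}=1/\beta$. The last two terms therefore average to $\beta^{-1}\int_0^\Theta A$.

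For every $j$, splitting the integral at $u_j$ gives $\int_0^\Theta A\le\lambda bj+\Theta\bar f_{j+1}$. Take $j=\lceil\tau^\circ/b\rceil$. Then $bj\le\tau^\circ+b$ and $\bar f_{j+1}\le\mu_j+W\le M_{\tau^\circ}+W$. Since $\Theta/\beta=\psi(\beta)$, taking expectations yields

$$
\mathbb EM_\tau+\lambda\,\mathbb E\tau\le x_0+\lambda y_0. \tag{11}
$$

*Removing the price.* The sums in (4) take finitely many values, so there are finitely many distinct rules as $L$ varies. The pairs $(\mathbb EM_\tau,\mathbb E\tau)$ attained by their mixtures form a polytope. Suppose it missed the quadrant $\{x\le x_0,\ y\le y_0\}$. By strict separation, some $c_1,c_2\ge0$ would satisfy $c_1x+c_2y>c_1x_0+c_2y_0$ on the whole polytope. By compactness we could take $c_1,c_2>0$, contradicting (11) at $\lambda=c_2/c_1$. ∎

**Proof of Theorem 4.** We use the following standard consequence of symmetrization and the bounded-differences inequality (Boucheron et al., 2013). Suppose a class of $[0,1]$-valued functions takes at most $\Pi$ distinct value vectors on any $m$ points. Then, with probability at least $1-\gamma/2$, all its empirical means are within

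$$
2\sqrt{2\log(2\Pi)/m}+\sqrt{\log(2/\gamma)/(2m)}
$$

of their expectations.

Apply this to the functions $\mathbf 1\{S_{\tau_{\rho,L}}(Y)>\rho\}$ and $\tau_{\rho,L}/K$. On each record they depend on $\rho$ only through comparisons with at most $2K$ scores. Given those comparisons, they depend on $L$ through comparisons with at most $K$ sums. Thus $\Pi\le2(2Km+1)(Km+1)$, and the error is at most $\varepsilon$ by (6). The same bound then holds for mixtures over $L$. Work on this event.

If (5) is feasible, the learned rule has budget at most $B$ and $\mathbb P\{S_{\widehat\tau}(Y)>\widehat\rho\}\le\alpha-\varepsilon$, conditionally on Step 2. As in the proof of Corollary 2, $\widehat q\le\widehat\rho$ outside a further event of probability $\gamma/2$. Neither exceptional event depends on a competitor.

Now let $(\tau^\circ,C^\circ)$ be equivariant with finite expected size, miscoverage at most $\alpha^\circ$ and budget at most $B^\circ$. Define $\rho^\circ$ by (10), and take $M_k$ at this threshold. Given $X$, the response is independent of the draws and the seed, so $\mathbb EM_{\tau^\circ}\le\alpha^\circ+\varepsilon+\Delta$.

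By (6), $\varepsilon_0\le\varepsilon$ and $b\le K\varepsilon$. The mixture from Lemma 10 therefore has empirical miscoverage at most

$$
\psi(\beta)(\alpha^\circ+2\varepsilon+\Delta)+2\varepsilon+\Delta\le\alpha-2\varepsilon,
$$

and empirical budget at most

$$
2K\varepsilon+(B^\circ+K\varepsilon)/\beta\le B-K\varepsilon.
$$

Both inequalities follow from (7), $\psi(\beta)\ge1$ and $\beta\le1$. Hence $\rho^\circ$ is feasible in (5), and $\widehat q\le\widehat\rho\le\rho^\circ$. Lemma 9(a) gives $|\widehat C|_\eta\le(\Lambda/\varepsilon)\mathbb E|C^\circ|_\eta$. Take the infimum over competitors. ∎

### A.3 Lower Bounds

**Proof of Theorem 5.** We construct Gaussian laws whose rank stays hidden until the draws span the support.

*The instance.* By continuity, choose $a\in(0,\alpha^\circ)$ and $\beta'\in(0,\beta)$ with $\alpha<a\psi(\beta')$. Put

$$
\Theta=\log\frac1{1-\beta'},\qquad F=ae^\Theta<1,\qquad\lambda=\frac{F-a-a\Theta}{\beta'B},\qquad K=\lceil\Theta/\lambda\rceil+1.
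$$

Then $K=O(B)$, $\lambda\in(0,1)$ for large $B$, and $F-\lambda B=a\psi(\beta')$. Fix $\kappa>0$ with $\alpha+5\kappa\le a\psi(\beta')$, and an integer $N>\max(K,B/\kappa)$.

Let $T=1$ with probability $1-F$, let $\mathbb P\{T=t\}=F\lambda(1-\lambda)^{t-2}$ for $2\le t\le K$, and let $T=N$ otherwise. Then

$$
\mathbb P\{T=t\}=\lambda\,\mathbb P\{T\ge t\}\qquad(2\le t\le K). \tag{12}
$$

The input is $X=(T,\xi_0,\ldots,\xi_{N-1})$, with independent $\xi_j\sim\mathcal N(0,I_d)$. For a small $\zeta>0$ chosen below, $P_X=Q_X$ is the law of

$$
\sum_{j<T}w_j\,\zeta^j\xi_j,\qquad w_0=1,\quad w_1,w_2,\ldots\text{ i.i.d. }\mathcal N(0,1).
$$

For $k\le T$ draws, let $A$ be the $k\times k$ matrix of their weights $w_0,\ldots,w_{k-1}$. It is almost surely invertible.

*The oracle.* If $T=N$, draw once and return the empty set. Otherwise draw $T$ samples and return $\{y:h_T(y)=0,\ \delta_T(y)\le R\}$. Since $A$ is invertible and its first column is all ones, the hull of these draws contains $Y$ almost surely.

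We have $\mathbb P\{T=N\}=F(1-\lambda)^{K-1}\le a$, so the miscoverage is at most $\alpha^\circ$ once $R$ is large. As $B\to\infty$, the budget is

$$
(1+o(1))\,\frac F\lambda\int_0^\Theta te^{-t}\,\mathrm dt=(1+o(1))\,\beta'B\le\beta B.
$$

The thickened set lies in $\{h_T\le\eta R,\ \delta_T\le2R\}$, which has volume $O(\eta^{d-K+1})$. This proves the first property.

*The rank is hidden.* Fix $T$ and $k\le T$, and stack the first $k$ draws as rows. Let $D=\mathrm{diag}(\zeta^j)_{j<k}$, and let $\Xi$ have rows $\xi_j$ for $j<k$. Let $A'$, $D'$ and $\Xi'$ be the corresponding matrices for the indices $k\le l<T$. Then

$$
Z_k=AD\bigl(\Xi+D^{-1}A^{-1}A'D'\,\Xi'\bigr).
$$

Each entry of $D^{-1}A^{-1}A'D'$ carries a factor $\zeta^{l-j}$ with $l>j$. Given $(A,A',\Xi')$, the bracket is thus a standard Gaussian matrix with a shift that vanishes as $\zeta\to0$. By dominated convergence, the total variation distance between $Z_k$ and $AD\Xi$ tends to zero. The law of $AD\Xi$ does not involve $T$.

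There are finitely many pairs $(k,T)$. We can therefore fix $\zeta$ so that, for all $k\le K$, the laws of $Z_k$ under any two values of $T$ that are at least $k$ are within $\kappa$ of each other.

*The procedure often stops too early.* Consider a sample-only procedure with budget at most $B$. The event $\{\tau\ge t\}$ is determined by $U$ and $Z_{t-1}$. Hence $\mathbb P\{\tau\ge t\mid T=t\}\le\mathbb P\{\tau\ge t\mid T\ge t\}+\kappa$ for $2\le t\le K$. By (12),

$$
\mathbb P\{2\le T\le K,\ \tau\ge T\}\le\lambda\sum_{t=2}^K\mathbb P\{\tau\ge t,\ T\ge t\}+\kappa\le\lambda B+\kappa.
$$

Also $\mathbb P\{\tau\ge N\}\le B/N\le\kappa$. Therefore $\mathbb P\{\tau<T\}\ge F-\lambda B-2\kappa\ge\alpha+3\kappa$.

*Stopping early costs volume.* If $k<T$, then given all the weights, $(Z_k,Y)$ is a nondegenerate Gaussian. So $Y$ has a conditional Lebesgue density $p_{T,k}(\cdot\mid Z_k)$ given $(T,Z_k)$. Choose $M<\infty$, independently of the procedure, such that

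$$
\mathbb P\Bigl\{\max_{k<T}p_{T,k}(Y\mid Z_k)>M\Bigr\}\le\kappa.
$$

Summing over the values of $\tau$ gives $\mathbb P\{Y\in C,\ \tau<T\}\le\kappa+M\,\mathbb E|C|$. The miscoverage is thus at least $\alpha+2\kappa-M\,\mathbb E|C|$. This proves the second property with $V_0=2\kappa/M$. ∎

**Proof of Proposition 6.** Let $N=16K$, and let the input consist of $N$ independent uniform points of the unit ball. Let $P_X=Q_X$ put mass $1/8$ at the origin and spread the rest equally over these points.

*Sample-only procedures.* The response is the origin with probability $1/8$. It is a previously drawn nonzero point with probability at most $\mathbb E\tau/N\le1/16$. Otherwise it is uniform on the ball, conditionally on everything observed. Coverage $1/2$ therefore forces $\mathbb E|C|\ge\omega_d/4$.

*The oracle.* Consider the isometries $g$ that map the draws onto a subset of the support containing the origin and at least $K/2$ other points. Return the union of $g^{-1}(\operatorname{supp}P_X)$ over all such $g$. This rule is equivariant.

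Almost surely, all distances between support points are distinct. An isometry mapping three or more support points into the support then preserves each pair of them, and so fixes each of them. The returned set is therefore empty unless the draws contain the origin and $p\ge K/2$ other distinct points. In that case it is the union of the orbits of the $N+1$ support points, and it contains $Y$.

Use $K$ draws. Each is a new nonzero point with conditional probability at least $\frac78\cdot\frac{15}{16}>\frac34$. By Hoeffding's inequality, the miscoverage is at most $e^{-K/8}+(7/8)^K\le2e^{-K/8}$.

When the set is nonempty, the hull almost surely has dimension $p$, and each support point has $h\le\delta\le1$. Its thickened orbit lies in a cylinder of radius $\eta$ along the hull and radius $1+\eta$ across it. By (8), $\eta d/p\le2$ and $2e\eta<1$, this cylinder has volume at most

$$
\omega_d\,(1+\eta)^d\,(e\eta^2d/p)^{p/2}\le\omega_d\,e^K(2e\eta)^{K/4}.
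$$

Hence $\mathrm{OPT}(2e^{-K/8},K)\le(16K+1)e^K(2e\eta)^{K/4}\omega_d$. Comparing with $\omega_d/4$ proves the claim. ∎

### A.4 Proof of Proposition 7

(a) Condition on $X$, $U$, and the unmoved draws and response. Fix $k\le K$, and let $g$ be an independent Haar element of the group fixing $Z_k$. Since $g$ fixes $\widehat Y_1$, we have $\|g(0)\|\le2\|\widehat Y_1\|$.

For fixed $g$, the map $Gg$ has a Haar linear part. Given that part, its translation is uniform on a ball of radius $D$ whose center has norm $\|g(0)\|$. The laws of $G$ and $Gg$ are therefore within $\min\{1,2d\|\widehat Y_1\|/D\}$ in total variation.

Replacing $G$ by $Gg$ leaves $GZ_k$ unchanged, and with it the event $\{\tau=k\}$ and the set returned on that event. It also preserves the score, and it replaces the response $GY$ by $GgY$. If the score exceeds $\rho$, Lemma 9(b) and (c), applied to $G^{-1}C$, bound the probability over $g$ that $GgY\in C$ by $\Lambda|C|_\eta/v(\rho)$. Multiply by $\mathbf 1\{\tau=k\}$, take expectations, and sum over $k$.

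(b) On the event $\|Y-\widehat Y_1\|\le R$ the score is at most $2R$, so we may assume $\rho<2R$. On the same event, $S_\tau(Y)>\rho$ implies

$$
h_\tau(Y)>\rho-\eta R\ge t:=(1-K/d)\rho.
$$

Condition on everything except $\xi$. Let $p$ be the dimension of the hull, and use coordinates $(u,w)$ along and across it. By equivariance, $C=\{(u,w):(u,\|w\|)\in E\}$ for some $E\subseteq\mathbb R^{p+1}$. If $E_t$ is the part of $E$ whose last coordinate exceeds $t$, then $|C|\ge\omega_{d-p}\,t^{d-p-1}|E_t|$.

The coordinates $u(Y)$ and $w(Y)$ are conditionally independent, and $u(Y)$ has density at most $\sigma^{-p}$. The variable $\|w(Y)\|/\sigma$ is noncentral chi, hence a Poisson mixture of central chi variables. Each central chi density is at most $\sqrt{e/\pi}<1$, as one sees by evaluating it at its mode and using $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$. Therefore the conditional probability of $\{Y\in C,\ h_\tau(Y)>t\}$ is at most

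$$
\frac{|C|}{\sigma^{p+1}\,\omega_{d-p}\,t^{d-p-1}}\le\frac{6\,(4/\eta)^K|C|}{\omega_d\,\rho^d}.
$$

Here we used $\sigma=\eta Rd/K\ge\eta\rho$, $(1-K/d)^d\ge4^{-K}$, and $\omega_{d-p}\ge\omega_d/\omega_p\ge\omega_d/6$. By (9), $v(\rho)\le K(2/\eta)^K(e/\eta)^{K/2}\omega_d\rho^d$. Since $6K(8\sqrt e)^K\le125^K$, the last display is at most $(5/\eta)^{3K}|C|/v(\rho)$. Take expectations. ∎

### A.5 Proof of Proposition 8

*Upper bound.* Let $\ell=\lfloor\alpha B/s\rfloor\ge1$, and let $k=k(x)$ be the stated count. It lies in $\{1,\ldots,K\}$ and has mean at most $B$. Among the $k+1$ exchangeable points consisting of the draws and the response, call a point *bad* if its score relative to the others exceeds $(1+1/\ell+2\eta)r$.

Among any $\ell+1$ points in a ball of radius $r$, the mean squared distance to their centroid is at most $r^2$. One of them is therefore within $r$ of that centroid, and so within $(1+1/\ell)r$ of the centroid of the other $\ell$. It is also within $2r$ of each of them, so it is not bad. Each ball thus contains at most $\ell$ bad points. By exchangeability, the response is bad with probability at most

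$$
\mathbb E\,\frac{\ell J(X)}{k(X)+1}\le\frac{\ell s}B\le\alpha.
$$

The claim follows from $1/\ell\le2s/(\alpha B)$.

*Lower bound.* Now let $\ell=\lfloor4\alpha B/s\rfloor+1\le5\alpha B/s$, $a=r\sqrt{1+1/\ell}$ and $N(x)=\ell J(x)$. The assumptions give $N(x)\le2K<d$. Take orthonormal vectors $e_0,\ldots,e_{N(x)}$. Give each *light* atom $ae_i$, $i\ge1$, the mass $p(x)=\sqrt{s/J(x)}/(2B)$, and put the remaining mass at $ae_0$. This is possible because $N(x)p(x)\le\frac52\alpha\sqrt{J(x)/s}\le1$.

The atoms split into $J(x)$ groups of at most $\ell+1$ points. Each group lies in a ball of radius $a\sqrt{\ell/(\ell+1)}=r$.

The expected total light mass is $\mathbb E[Np]=\ell s/(2B)$. Given $X$, the event $\{\tau\ge k\}$ is independent of $\widehat Y_k$. So for any sampling rule with budget at most $B$, the expected mass of the light atoms drawn is at most $\mathbb E[\tau Np^2]\le\ell s/(4B)$.

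The response is thus an undrawn light atom with probability at least $\ell s/(4B)>\alpha$. Such an atom is orthogonal to all the draws, so its score is at least $a$. Hence $\rho^*(\alpha,B)\ge a\ge r\sqrt{1+s/(5\alpha B)}$. ∎
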